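\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Pfn}{\mathcal{P}}
\newcommand{\Sn}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Stationarity\\ for Consensual Network Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the $k$-player consensual dynamic of \citet{Badev2021}, players take turns
revising a behavior and $k-1$ friendships, subject to their friends' consent.
Badev's main theorem has two parts. If every meeting is possible and
preference shocks are i.i.d.\ with unbounded support, then distributions and
time averages converge to a unique stationary distribution. If, in addition,
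link payoffs are symmetric, the shocks are Gumbel and common to the players,
and a meeting's probability does not depend on the choices it reviews, then
this is a Gibbs distribution, the same for all $k$.

This paper gives a short and self-contained proof of both parts. One inequality
replaces irreducibility, aperiodicity and the limit theorems for Markov chains.
One identity delivers both the potential and the friends' consent. The only
limit theorem used is the strong law of large numbers for i.i.d.\ variables.
\end{abstract}

\section{Introduction}

Starting a friendship takes two people, while ending one takes only one. In a
population that keeps revising its friendships, it may then be delicate to say
which networks can be built. It is easy to say that any network can be taken
apart. This paper shows that the easy statement is enough to settle the long
run of the network formation model of \citet{Badev2021}.

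In that model, a randomly drawn player reconsiders her behavior and her links
with $k-1$ others, and a link survives only if the other party accepts it.
Badev's theorem 1 gives conditions under which this $k$-player consensual
dynamic ($k$CD) has a unique stationary distribution, and further conditions
under which that distribution is proportional to the exponential of a
potential, whatever $k$ is. The theorem supplies the likelihood on which
Badev's estimation rests. It is restated below, with all of its assumptions and
conclusions, as theorem~\ref{thm:main}.\footnote{Numbering and comparisons
refer to the version of June 21, 2020, arXiv:1901.00373. The journal version
may differ in details.}

The proof makes two observations. First, a run of shocks in which players drop
their links and set their behaviors to zero erases the past. Bounding
the event ``the state is $S$'' from below by the event ``the last $L$ periods
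lead to $S$ from every starting point'' gives existence, uniqueness,
convergence and ergodicity together. Second, with symmetric link payoffs, each
player's payoff is her marginal contribution to a single function. This
function is then a potential, and a player who maximizes it is never vetoed.

\subsection{Conclusions from the comparison of proofs}

The original proof checks the potential by differencing payoffs. It asserts
that the chain is irreducible, recurrent and aperiodic, and appeals to the
standard limit theorems. It then verifies detailed balance with a lemma on sets
of meetings and neighborhoods of states. The shortest alternative that I know
of replaces this last step by recognizing a block Gibbs sampler, as
\citet[appendix A.4.3]{Badev2026} does for an unconstrained dynamic in a
related model. That route still needs the other steps, and it still needs an
argument that consent does not bind. Relative to it, there are three savings
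here.
\begin{enumerate}
\item[(a.)] No theory of Markov chains is used. Convergence of distributions
and convergence of time averages, which are usually proved separately, both
come from inequality~\eqref{eq:window}.
\item[(b.)] There is no need to show that every state can be reached. The first
part of the theorem is proved without ever evaluating a consent constraint.
\item[(c.)] There is no differencing of payoffs in actions and in links. The
potential and consent both come from identity~\eqref{eq:marginal}.
\end{enumerate}
What remains is the logit formula and the usual one-line invariance of a Gibbs
sampler. Both are proved in the appendix, and I claim no improvement on either.

As a by-product, theorem~\ref{thm:speed} computes the spectrum of the $k$CD
with zero payoffs, uniform meetings and Gumbel shocks. This corrects the second
eigenvalue reported in Badev's theorem 2.

\subsection{Related literature}

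Gibbs distributions arise from logit revisions in \citet{Blume1993} and, closer
to this model, in \citet{Nakajima2007} and \citet{Mele2017}. The logit formula
is that of \citet{McFadden1974}. Resampling a block from its conditional
distribution is the Gibbs sampler of \citet{Geman1984}; \citet{Dyer2014} treat
finite chains of this kind with state-independent block probabilities. Consent
follows \citet{Jackson1996}.

Potential games are due to \citet{Monderer1996}. Payoffs as marginal
contributions to a potential go back to \citet{Hart1989}; see \citet{Ui2000}
for games and \citet{Chakrabarti2007} for networks. \citet{Badev2026} uses
this device for team values, and the potential in that paper has the same
degree term as \eqref{eq:potential} below.

Convergence through coalescence is an idea of \citet{Doeblin1938}. The
description of the stationary distribution by constant compositions of random
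maps is the coupling from the past of \citet{Propp1996}; see also
\citet{Grimmett2025}. For the standard proofs of the limit theorems see
\citet{Levin2017} and, for convergence of distributions, the survey of
\citet{Biswas2022}. These ingredients are classical. The contribution of this
paper is to combine them into a short and complete proof for the $k$CD.

\section{A game of behaviors and friendships}

\subsection{Players and preferences}

The players are $I=\{1,\ldots,n\}$. A state $S$ lists an action
$a_i\in\{0,1\}$ for each player and a link status $g_{ij}=g_{ji}\in\{0,1\}$ for
each pair. These are the \emph{coordinates} of $S$, and $\Sn$ is the finite set
of states. With $g_{ii}=0$ and $d_i=\sum_j g_{ij}$, the payoff of $i$ is
\begin{align}
u_i(S)={}& a_iv_i+\phi\sum_{j\ne i}a_ia_j
 +\sum_{j}g_{ij}\bigl[w_{ij}+\phi_Sa_ia_j+\phi_N(1-a_i)(1-a_j)\bigr]\notag\\
&+\sum_{j<l}q_{ijl}\,g_{ij}g_{jl}g_{li}
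 -\psi\Bigl(\frac{d_i(d_i+1)}{2}+\sum_j g_{ij}d_j\Bigr).\label{eq:payoff}
\end{align}
The coefficients are real numbers. They may depend on exogenous
characteristics, which are fixed throughout and left out of the notation.

\begin{assumption}\label{a:sym}
The coefficients $w_{ij}$ and $q_{ijl}$ are unchanged by permutations of their
indices.
\end{assumption}

For a group $J\subseteq I$, let $d_j^J=\sum_{l\in J}g_{jl}$ and
\begin{align}
\Pfn_J(S)={}&\sum_{i\in J}a_iv_i
 +\sum_{\{i,j\}\subseteq J}\Bigl(\phi a_ia_j
 +g_{ij}\bigl[w_{ij}+\phi_Sa_ia_j+\phi_N(1-a_i)(1-a_j)\bigr]\Bigr)\notag\\
&+\sum_{\{i,j,l\}\subseteq J}q_{ijl}\,g_{ij}g_{jl}g_{li}
 -\psi\sum_{j\in J}\bigl(1+2+\cdots+d_j^J\bigr),\label{eq:potential}
\end{align}
where pairs and triples are unordered and have distinct members. The
\emph{potential} is $\Pfn=\Pfn_I$.\footnote{The potential displayed in Badev's
appendix A leaves out the term in $\psi$, although the increments computed there
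include it. The term is needed when $\psi\neq0$. Otherwise the two expressions
agree.} Note that $\Pfn_{I\setminus i}$ depends neither on $i$'s action nor on
her links.

\subsection{Consensual play}

Fix $k\in\{2,\ldots,n\}$. A \emph{meeting} $m=(i,I_k)$ consists of a mover $i$
and a set $I_k$ of $k$ players that contains her. Its \emph{block} $B_m$
consists of the coordinates $a_i$ and $g_{ij}$, $j\in I_k\setminus i$. The
\emph{cell} $C_m(S)$ is the set of states that agree with $S$ outside $B_m$.
For each $m$, the cells partition $\Sn$.

Each state $S$ carries a shock $\epsilon_S$, which is added to the players'
payoffs at $S$. Write $S-ij$ for $S$ with $g_{ij}$ set to zero. At state $S$
and meeting $m$, the mover solves
\begin{equation}\label{eq:problem}
\begin{aligned}
\max_{S'\in C_m(S)}\quad&u_i(S')+\epsilon_{S'}\\
\text{s.t.}\quad&u_j(S')+\epsilon_{S'}\ \ge\ u_j(S'-ij)+\epsilon_{S'-ij}
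\quad\text{for all }j\in I_k\setminus i\text{ with }g'_{ij}=1.
\end{aligned}
\end{equation}
Setting the whole block to zero is feasible, so a solution exists. Ties are
broken by any fixed rule, which may be random.

\begin{proposition}\label{prop:potential}
\textsc{[Potential and consent]} With assumption~\ref{a:sym},
\begin{equation}\label{eq:marginal}
u_i=\Pfn-\Pfn_{I\setminus i}\qquad\text{for every }i,
\end{equation}
and the solutions of \eqref{eq:problem} are exactly the unconstrained
maximizers of $\Pfn(S')+\epsilon_{S'}$ over $C_m(S)$.
\end{proposition}

In words, once the mover has chosen her best alternative, no partner gains from
cutting a link under review. All proofs are in appendix~\ref{app:proofs}.

\section{Consensual dynamic. The long run}

\subsection{The $k$CD with random utility}

In period $t=1,2,\ldots$, meeting $m$ is drawn with probability
$\mu_m(S_{t-1})$, new shocks are drawn, and $S_t$ is the mover's solution of
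\eqref{eq:problem} at $S_{t-1}$. Let $K$ be the transition matrix of this
process. The assumptions carry the same numbers as in \citet{Badev2021}.

\begin{assumption}\label{a:meet}
Every meeting has positive probability at every state.
\end{assumption}

\begin{assumption}\label{a:shock}
The shocks are i.i.d.\ over states and periods, are drawn independently of the
current meeting and the past, and have unbounded support.
\end{assumption}

\begin{assumption}\label{a:gumbel}
The shocks are Gumbel: $\Pr(\epsilon\le x)=\exp(-e^{-(x-c)/\beta})$ for some
$c\in\mathbb{R}$ and $\beta>0$.
\end{assumption}

\begin{assumption}\label{a:cell}
For each meeting $m$, the probability $\mu_m(S)$ does not depend on the
coordinates in $B_m$.
\end{assumption}

Assumption~\ref{a:shock} allows atoms, and it allows a support that is
unbounded on one side only. Assumption~\ref{a:cell} allows $\mu_m$ to depend on
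the rest of the state.

\begin{theorem}\label{thm:main}
\textsc{[Stationary distribution; \citealp{Badev2021}]}
Let $2\le k\le n$.
\begin{enumerate}
\item With assumptions \ref{a:meet} and \ref{a:shock}, the $k$CD has exactly
one stationary distribution $\pi_k$. From any initial distribution,
$\Pr(S_t=S)\to\pi_k(S)$ for all $S$ and, for every $f:\Sn\to\mathbb{R}$,
\[
\frac1T\sum_{t=0}^{T}f(S_t)\longrightarrow\sum_{S}f(S)\,\pi_k(S)
\quad\text{almost surely.}
\]
\item With assumptions \ref{a:sym}--\ref{a:cell}, $\pi_k=\pi$ for every $k$,
where
\begin{equation}\label{eq:gibbs}
\pi(S)\propto\exp\bigl(\Pfn(S)/\beta\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

The first part needs neither symmetry nor a potential. Its proof uses nothing
about the payoffs except that they are finite.

\subsection{Speed of convergence}

Although $\pi$ is the same for all $k$, the speed at which it is approached need
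not be. When payoffs vanish, this speed is set by the coordinate that is
reviewed least often.

\begin{theorem}\label{thm:speed}
\textsc{[Spectrum with zero payoffs]}
Let all coefficients in \eqref{eq:payoff} be zero, let all meetings be equally
likely, and let assumptions \ref{a:shock} and \ref{a:gumbel} hold. Then $K$ has
one eigenvalue $\Pr(B_m\cap A=\emptyset)$ for each set $A$ of coordinates. The
second largest is
\begin{equation}\label{eq:eigen}
\lambda_k=1-\min\Bigl\{\frac1n,\ \frac{2(k-1)}{n(n-1)}\Bigr\}.
\end{equation}
\end{theorem}

Badev's theorem 2 reports $1-\frac{k-1}{n(n-1)}$, which differs from
\eqref{eq:eigen} whenever $k<n$. That value counts a link as reviewed by only
one of its endpoints, whereas either endpoint can review an undirected link.
By \eqref{eq:eigen}, $\lambda_k$ is nonincreasing in $k$, but it is constant
for $k\ge(n+1)/2$. For example, if $n=3$ then $\lambda_2=\lambda_3=2/3$. The
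ranking of the $k$CDs is therefore weak rather than strict. A weak ranking for
general potentials, in a related model with nested and state-independent
updates, is given by \citet[theorem 5]{Badev2026}.

\subsection{Discussion}

\subsubsection{Shocks and consent}

In \eqref{eq:problem} the partners evaluate a link with the same shocks as the
mover. This is how I read Badev's assumption 3, where shocks are indexed by
states and not by players. By proposition~\ref{prop:potential}, it yields the
logit transition probabilities used in the original proof.

If partners ignored the shocks, part 1 of theorem~\ref{thm:main} and its proof
would be unchanged, but part 2 would be false. For instance, set
$w_{12}=w_{21}=-1$ and all other coefficients to zero. The link between $1$ and
$2$ would disappear at its first review and never return. So irreducibility
depends on the rule for consent, while the argument given here does not.

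\subsubsection{Meetings of random size}

The proof never uses that all meetings have the same size. Suppose that $k$ is
drawn afresh each period from a fixed distribution on $\{2,\ldots,n\}$, and that
the assumptions hold for each size. Then theorem~\ref{thm:main} holds with the
same proof, applied to the meetings whose size has positive probability.

\section{Concluding remarks}

The two parts of the theorem rest on separate features of the model. The
process forgets its past because leaving a friendship needs no permission. Under
the additional assumptions of part 2, its limit is a Gibbs distribution because
each meeting redraws its block from that distribution, given the rest of the
state. Neither feature depends on how many people meet.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of proposition~\ref{prop:potential}]
Remove $i$ from $J=I$ in \eqref{eq:potential}. The first three sums lose
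exactly the terms that contain $i$. The last sum loses $i$'s own term
$d_i(d_i+1)/2$ and the top summand $d_j$ of each of her friends $j$. The total
loss is \eqref{eq:payoff}, which proves \eqref{eq:marginal}.

Since $\Pfn_{I\setminus i}$ is constant on $C_m(S)$, the mover's objective is
$\Pfn+\epsilon$ up to a constant. Since $\Pfn_{I\setminus j}$ does not depend on
$g_{ij}$, the constraint of partner $j$ says that $\Pfn+\epsilon$ is at least as
large at $S'$ as at $S'-ij$. Both states are in $C_m(S)$, so every
unconstrained maximizer satisfies this constraint.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}, part 1]
For each period $t$ and each state $S$, run one independent round of the
dynamic from $S$ and call the outcome $F_t(S)$. The random maps
$F_t:\Sn\to\Sn$ are i.i.d. With $S_0$ independent of them, $S_t=F_t(S_{t-1})$
is the $k$CD.

\medskip\noindent\emph{The past is erased.}
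Let $Z_m$ be the map that sets the block $B_m$ to zero. At meeting $m$, the
choice $Z_m(S)$ needs nobody's consent. It is the only optimal choice if its
shock exceeds the other shocks in the cell by more than $\max u_i-\min u_i$.
This has positive probability, because the shocks are independent and their
support contains points that are arbitrarily far apart. By
assumption~\ref{a:meet} and independence across starting states,
$\Pr(F_t=Z_m)>0$ for every $m$.

Every coordinate is in some block, so the composition of all the $Z_m$, say $N$
in number, is a constant map. Hence $N$ consecutive $F_t$ compose to a constant
map with some probability $\delta>0$. A composition with a constant factor is
constant, so $F_L\circ\cdots\circ F_1$ is constant with probability at least
$1-(1-\delta)^{\lfloor L/N\rfloor}$, which tends to one. Define
\[
p_L(S)=\Pr(F_L\circ\cdots\circ F_1\equiv S),\qquad \pi_k(S)=\sup_L p_L(S),
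\]
where $\equiv S$ means that the map sends every state to $S$. We have just
shown that $\sum_S\pi_k(S)\ge1$.

\medskip\noindent\emph{All the limits follow.}
Whatever $S_0$ is, for $t\ge L$,
\begin{equation}\label{eq:window}
\one\{S_t=S\}\ \ge\ \one\{F_t\circ\cdots\circ F_{t-L+1}\equiv S\}.
\end{equation}
The variables on the right have mean $p_L(S)$, and they are i.i.d.\ as $t$ runs
through a residue class modulo $L$. Let $x_t(S)$ denote either the probability
$\Pr(S_t=S)$ or the frequency $\frac1t\sum_{s=1}^t\one\{S_s=S\}$. In the first
case take expectations in \eqref{eq:window}. In the second case apply the
strong law of large numbers to each residue class, and read what follows as
holding almost surely. Either way $\liminf_t x_t(S)\ge p_L(S)$ for all $L$ and
$S$, so $\liminf_t x_t(S)\ge\pi_k(S)$. Since $x_t$ sums to one,
\[
\limsup_t x_t(S)\ \le\ 1-\sum_{S'\ne S}\pi_k(S')\ \le\ \pi_k(S).
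\]
Thus $x_t\to\pi_k$, and $\pi_k$ is a distribution. For the frequencies, this
gives the claim about $f$ by linearity. For the probabilities, letting
$t\to\infty$ in $x_{t+1}=x_tK$ shows that $\pi_k$ is stationary. Starting from
any stationary distribution makes $x_t$ constant, so that distribution is
$\pi_k$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}, part 2]
By proposition~\ref{prop:potential}, the mover picks the state $S'$ in the cell
with the smallest value of $\exp\{-(\Pfn(S')+\epsilon_{S'}-c)/\beta\}$. By
assumptions \ref{a:shock} and \ref{a:gumbel}, these values are independent
exponential variables with rates $r_{S'}=e^{\Pfn(S')/\beta}$. If $r$ is the sum
of the rates over the cell, the smallest is at $S'$ with probability
$\int_0^\infty r_{S'}e^{-ry}\,dy=r_{S'}/r$. That is,
\begin{equation}\label{eq:logit}
\Pr(S_t=S'\mid S_{t-1}=S,\ m)=\frac{\pi(S')}{\pi(C_m(S))}
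\qquad\text{for }S'\in C_m(S).
\end{equation}
Meeting $m$ can lead to $S'$ only from a state in $C_m(S')$. On that cell
$\mu_m$ equals $\mu_m(S')$, by assumption~\ref{a:cell}. Therefore
\[
(\pi K)(S')=\sum_m\sum_{S\in C_m(S')}\pi(S)\,\mu_m(S')\,
\frac{\pi(S')}{\pi(C_m(S'))}
=\pi(S')\sum_m\mu_m(S')=\pi(S').
\]
By the uniqueness in part 1, $\pi_k=\pi$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:speed}]
Here $\Pfn=0$, so by \eqref{eq:logit} a meeting refills its block with
independent fair bits. As in Badev's proof, let $\chi_A(S)$ be $-1$ raised to
the sum of the coordinates of $S$ in $A$. These functions form an orthogonal
basis of $\mathbb{R}^{\Sn}$. A meeting leaves $\chi_A$ unchanged if its block
misses $A$, and otherwise gives it mean zero. So
$K\chi_A=\Pr(B_m\cap A=\emptyset)\,\chi_A$.

The empty set gives the eigenvalue one. The eigenvalues are nonincreasing in
$A$, so the next largest comes from a single coordinate. An action is in the
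block with probability $\frac1n$. A link is in the block with probability
$2\cdot\frac1n\cdot\frac{k-1}{n-1}$, since either endpoint may be the mover.
This gives \eqref{eq:eigen}.
\end{proof}

\end{document}
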